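\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm,mathtools}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}

\begin{document}
\title{Matrix Factorization Minimizes the Nuclear Norm up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient flow on a full dimensional factorization $W=UV^\top$ of an underdetermined least squares problem with arbitrary labels. We prove that from a small initialization of scale $\alpha$ it converges to a solution whose nuclear norm is within a factor $\mathrm{polylog}(1/\alpha)$ of the minimum, with a dimension-free constant for Gaussian measurements, and that in general a power of the logarithm is necessary. For Gaussian measurements and random labels the factor tends to one over a wide range of scales, but it can stay above one when $\alpha$ is too small.
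\end{abstract}

\section{Introduction}
When many matrices fit the data, the optimization algorithm decides which one we get. \citet{gunasekar} conjectured that gradient flow on a full dimensional factorization, started infinitesimally close to zero, picks one of minimum nuclear norm, and they proved this for commuting measurements. Their conjecture asks nothing of the labels: there need not be a low rank matrix behind them, or enough data to reconstruct one. This is what makes it a statement about the bias of an algorithm. Their experiments showed small gaps from the minimum, and they suggested that an approximate version might survive even if the exact one did not.

The exact version is false. \citet{glrl} gave examples in which the limit misses the minimum by an arbitrarily large factor. \citet{razin} showed that with narrower factors all norms can diverge, and \citet{mirror} showed that the dynamics are in general not a mirror flow. The usual conclusion, anticipated by \citet{arora}, is that norms do not describe the bias. The main positive results for non-commuting measurements are recovery theorems \citep{lmz,stoger,ssx,wind}. They assume that the labels come from a low rank matrix, require an isometry constant that shrinks with its rank and condition number, and describe the iterate at a chosen stopping time. Other work imposes a spectral assumption on the measurements \citep{belabbas} or reaches the minimum nuclear norm through vanishing weight decay \citep{martin}. To our knowledge, no approximation guarantee is known for the point the flow converges to, once the measurements do not commute and the labels are general. How much of the conjecture is left?

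In this paper we show that for factorizations $W=UV^\top$, that is, for two-layer linear networks, the conjecture is true up to a polylogarithmic factor, for \emph{all} labels. The constant depends on the measurements only through a condition number, which is bounded for Gaussian measurements in every dimension. A counterexample with a large ratio must therefore be badly conditioned or use an extremely small initialization. We then identify Gaussian problems with nothing to reconstruct in which the conjecture is asymptotically exact. With $\delta n$ measurements of an $n\times n$ matrix, for small fixed $\delta$, exactness holds when $\log n\ll\log(1/\alpha)\ll n^{2/3}$ and fails when $\log(1/\alpha)\gg n^{2/3}$.

\section{Factorized Gradient Flow with Arbitrary Labels}\label{sec:setup}
Let $\cA(W)_i=\ip{A_i}{W}$ for linearly independent $A_1,\dots,A_m\in\bR^{n\times n}$, and let $y\in\bR^m$ be non-zero. We compare gradient flow on
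\[
f(\Theta)=\tfrac12|\cA(UV^\top)-y|^2,\qquad \Theta=\begin{bmatrix}U\\V\end{bmatrix}\in\bR^{2n\times d},
\]
with $\OPT=\min\{\|W\|_*:\cA(W)=y\}$. Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|Y\|_{(j)}=(\sum_{i\le j}\sigma_i(Y)^2)^{1/2}$.

Write $W=UV^\top$, $r=\cA(W)-y$ and $R=\cA^*(r)$, and for any $Y\in\bR^{n\times n}$ let $\ov Y=\begin{bsmallmatrix}0&Y\\Y^\top&0\end{bsmallmatrix}$. The flow is
\begin{equation}\label{eq:flow}
\dot\Theta_t=-\ov R_t\Theta_t,\qquad -\dot f_t=\|\dot\Theta_t\|_F^2=\|R_tV_t\|_F^2+\|R_t^\top U_t\|_F^2 .
\end{equation}
It exists for all $t\ge0$, since $\|\Theta_t-\Theta_0\|_F^2\le tf_0$. The matrix $X=\Theta\Theta^\top$ has $W$ as its off-diagonal block and satisfies $\dot X=-\ov RX-X\ov R$, so $W_t$ depends on the initialization only through $X_0$. As in the conjecture we assume $X_0\succ0$, which requires $d\ge2n$. This is the asymmetric case described in Section 3 of \citet{gunasekar}. We measure the initialization by
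\[
\epsilon=\frac{\tr X_0}{|y|},\qquad L=\log\frac{|y|}{\lambda_{\min}(X_0)} .
\]
For $X_0=\alpha|y|I$ we have $\epsilon=2n\alpha$ and $L=\log(1/\alpha)$.

\section{Regular Measurements and Main Results}\label{sec:main}
\begin{definition*}
For an integer $1\le k\le n$ and $\kappa\ge1$, the operator $\cA$ is $(k,\kappa)$-regular if for all $r$ and $Y$,
\begin{gather}
\kappa^{-1}|r|\le\|\cA^*(r)\|_{(k)}\le\kappa|r|,\label{eq:R1}\\
\|Y\|_F\le\kappa\big(|\cA(Y)|+\|Y\|_*/\sqrt k\big).\label{eq:R2}
\end{gather}
\end{definition*}
Splitting any matrix $R$ after its $k$th singular value gives
\begin{equation}\label{eq:dual}
\ip RY\le\|R\|_{(k)}\big(\|Y\|_F+\|Y\|_*/\sqrt k\big),
\end{equation}
so the upper bound in \eqref{eq:R1} implies $|\cA(Y)|\le\kappa(\|Y\|_F+\|Y\|_*/\sqrt k)$. It also implies $|\cA(Y)|\le\kappa\|Y\|_*$. We have three examples in mind.

First, \emph{every} $\cA$ is $(1,\kappa)$-regular for some $\kappa$: \eqref{eq:R2} is trivial and \eqref{eq:R1} follows from linear independence.

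Second, regularity follows from the standard conditions for nuclear norm minimization to be robust to noise \citep{wojtaszczyk,candesplan}, with arbitrary constants. These are restricted isometry, $|\cA(Y)|\asymp\|Y\|_F$ for $\rank Y\le k$, and the quotient property, that every $r$ equals $\cA(Y)$ for some $Y$ with $\|Y\|_*\lesssim\sqrt k|r|$. Restricted isometry gives the upper bound in \eqref{eq:R1} by duality. Applied to the best rank $k$ approximation $Y_k$ it gives \eqref{eq:R2}, because $\|Y-Y_k\|_F$ and $|\cA(Y-Y_k)|$ are both $\lesssim\|Y\|_*/\sqrt k$. The lower bound in \eqref{eq:R1} follows by applying \eqref{eq:dual} and \eqref{eq:R2} to $|r|^2=\ip{\cA^*(r)}{Y}$.

Third, let $m\le n^2/2$ and $k=\lceil m/n\rceil$, and let the $A_i$ have independent $N(0,1/(nk))$ entries. Then $\cA$ is $(k,\kappa)$-regular for an \emph{absolute} constant $\kappa$, with probability $1-Ce^{-cn}$. Indeed, Chevet's inequality bounds the mean of $\max_{|r|=1}\|\cA^*(r)\|_{(k)}$ by $(\sqrt m+2\sqrt{nk})/\sqrt{nk}\le3$, and Gaussian concentration applies. The smallest singular value of a standard Gaussian $n^2\times m$ matrix exceeds $n/5$ with probability $1-e^{-cn^2}$, and then $\|\cA^*(r)\|_{(k)}\ge\sqrt{k/n}\,\|\cA^*(r)\|_F\ge|r|/5$ (see \citealp{vershynin} for these tools). Condition \eqref{eq:R2} is trivial for bounded $k$. Otherwise it follows as above from restricted isometry at rank $\lfloor ck\rfloor$, which holds with probability $1-Ce^{-cm}$ \citep[Theorem 2.3]{candesplan}.

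Our main result is the following.

\begin{theorem}\label{thm:ratio}
For every $\kappa$ there is a constant $C$ with the following property. If $\cA$ is $(k,\kappa)$-regular, then for every $y\ne0$ and every $X_0\succ0$ with $\epsilon\le k^{-C}$, gradient flow converges, $\cA(W_\infty)=y$, and
\[
\|W_\infty\|_*\le CL^{11}\cdot\OPT .
\]
\end{theorem}

For Gaussian measurements and a polynomially small initialization the factor is $O(\log^{11}n)$, even if the labels are chosen after seeing $\cA$. For comparison, when $n\ll m\ll n^2$, gradient descent on $W$ itself loses a factor of order $\sqrt{m/n}$ on labels that come from a rank one matrix. Convergence is part of the conclusion. It can fail without the full rank assumption \citep{razin}.

We derive Theorem~\ref{thm:ratio} from a comparison with all low rank matrices at once.

\begin{theorem}\label{thm:oracle}
For every $\kappa$ there are $C,c>0$ with the following property. If $\cA$ is $(k,\kappa)$-regular, $y\neq0$, $X_0\succ0$ and $\epsilon\le1/k$, then gradient flow converges, $\cA(W_\infty)=y$, and every $W^*$ of rank at most $ck/L^8$ satisfies
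\[
\|W_\infty-W^*\|_F+\frac{\|W_\infty-W^*\|_*}{\sqrt k}\le CL^7\big(|\cA(W^*)-y|+\epsilon^c|y|\big).
\]
\end{theorem}

Some power of $L$ is needed in Theorem~\ref{thm:ratio}, even for one fixed operator. The example is essentially that of \citet{glrl}, and what we add is the rate.

\begin{proposition}\label{prop:lower}
Let $n=2$, $\cA(W)=(W_{11},W_{12},W_{21})$ and $X_0=\alpha I$. There is $c>0$ such that for every sufficiently small $\alpha$, some $y$ with $1\le|y|\le2$ gives $\|W_\infty\|_*\ge c\log^{1/4}(1/\alpha)\cdot\OPT$.
\end{proposition}

Finally, for typical problems the factor can be much better. We write $X_0=\alpha|y|I$ and $\beta=\log(1/(n\alpha))$, and let $m$, $\alpha$ and the labels depend on $n$.

\begin{theorem}\label{thm:gauss}
Let the $A_i$ have independent $N(0,1/n)$ entries, and let $n\to\infty$ and $\beta\to\infty$.
\begin{itemize}
\item[(a)] In each of the following cases the flow converges to a solution with probability tending to one, and $\|W_\infty\|_*/\OPT\to1$ in probability:
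\begin{itemize}
\item[(i)] $y$ is independent of $\cA$, and either $m=o(n)$ or $m\beta^{3/2}=o(n^2)$;
\item[(ii)] $y=\cA(W^*)$ for a deterministic $W^*$ of stable rank $\rho_*=\|W^*\|_F^2/\|W^*\|^2$, and either $m=o(n)$ or $m\beta^2=o(n\rho_*)$.
\end{itemize}
\item[(b)] There is $\delta_0>0$ such that the following holds for every fixed $\delta\in(0,\delta_0]$. If $m=\lfloor\delta n\rfloor$, $y$ is independent of $\cA$ and $\beta/n^{2/3}\to\infty$, then with probability tending to one the flow converges to a solution with $\|W_\infty\|_*\ge(1+\delta/200)\,\OPT$.
\end{itemize}
\end{theorem}

When $m=o(n)$, and in part (b), $\alpha$ may tend to zero arbitrarily fast. So with random labels the limit in the original conjecture, whenever it exists, is asymptotically optimal for $m=o(n)$ and not for $m=\lfloor\delta n\rfloor$.

Now consider a planted matrix of rank $\rho$ and bounded condition number, $m\le n^2/2$ Gaussian measurements, and $\alpha=n^{-C}$ with $C$ a large constant. If $m\gg n\rho\log^8n$, the planted matrix has minimum nuclear norm \citep{candesplan}, and Theorem~\ref{thm:oracle} gives a ratio of $1+o(1)$. If $m\ll n\rho/\log^2n$, reconstruction is impossible, and Theorem~\ref{thm:gauss} again gives $1+o(1)$. The conjectured value of the nuclear norm is thus asymptotically correct on both sides of a polylogarithmic window around $m=n\rho$. Inside the window Theorem~\ref{thm:ratio} applies.

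\section{Theoretical Analysis}\label{sec:theory}
\citet{gunasekar} view the residual $r_t$ as a control. They observe that with non-commuting measurements a wild control can steer $X_t$ anywhere, and they expect the true residual to be too smooth for that. Our proof makes a version of this idea quantitative. If the residual stays nearly constant, the factors grow exponentially. If it changes, the factors must have moved, because the loss cannot increase. Either way the flow has a minimum average speed, and this bounds the length of its path.

Rescaling $\Theta$ and time, we assume $|y|=1$. Then $|r_t|\le|r_0|\le1+\kappa\epsilon\le2\kappa$. In the proofs of Theorems~\ref{thm:ratio} and~\ref{thm:oracle}, $\lesssim$ hides constants that depend only on $\kappa$. Since $L\ge\log(2n)$, replacing $L$ by $\max(L,L_0)$ for a constant $L_0=L_0(\kappa)$ only changes $C$ and $c$ in the theorems. So we assume
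\[
X_0\succeq e^{-L}I,\qquad k\le e^L,\qquad k\epsilon\le1,\qquad L\ge L_0\ge1 .
\]
We choose $L_0$ last, and the hidden constants do not depend on it.

\paragraph{Warm up: the time ordered exponential.}
Let $\dot G_t=-\ov R_tG_t$ with $G_0=I$, so that $\Theta_t=G_t\Theta_0$. The matrix $J=\begin{bsmallmatrix}I&0\\0&-I\end{bsmallmatrix}$ anticommutes with $\ov R_t$, hence $G_t^\top JG_t=J$. One consequence is the familiar conservation of $\Gamma=U^\top U-V^\top V$ \citep{du}, which here has $\|\Gamma\|\le\epsilon$. Another is $\|G_t^{-1}\|=\|G_t\|$. Since $X_t\succeq e^{-L}G_tG_t^\top$, it follows that
\begin{equation}\label{eq:prop}
\|G_sG_t^{-1}\|\le e^L\|\Theta_s\|\,\|\Theta_t\|\qquad\text{for all }s,t .
\end{equation}
So as long as the factors are of moderate size, no direction has been shrunk by more than $e^{O(L)}$, whatever the history of the flow.

We also follow subspaces along the flow. Let $\dot Z=-\ov RZ$, where $Z$ has independent columns. Let $P$ be the orthogonal projection on their span, $P^\perp=I-P$, and $\vol Z=\det(Z^\top Z)^{1/2}$. Differentiating gives
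\begin{equation}\label{eq:vol}
\tfrac{d}{dt}\log\vol Z=-\tr(\ov RP),\qquad \dot P=-P^\perp\ov RP-P\ov RP^\perp .
\end{equation}
For constant $R$ the second equation is the double bracket flow of \citet{brockett}.

\paragraph{Bookkeeping: the tail of the spectrum.}
Put $\ell=\lfloor k/(8\kappa^2)\rfloor$, which may be zero, and
\[
M=\sum_{i>\ell}\sigma_i(\Theta)^2 .
\]
Then $\sqrt M$ is the Frobenius distance from $\Theta$ to the matrices of rank at most $\ell$, so it is $1$-Lipschitz.

If $Y=Y_1+Y_2$ with $\rank Y_1\le2\ell$, then $\|Y\|_*\le\sqrt{2\ell}\|Y\|_F+\|Y_2\|_*$. As $\kappa\sqrt{2\ell/k}\le1/2$, condition \eqref{eq:R2} gives
\[
\|Y\|_F+\|Y\|_*/\sqrt k\lesssim|\cA(Y)|+\|Y_2\|_*/\sqrt k .
\]
Let $\Pi$ project on the top $\ell$ right singular vectors of $\Theta$. Taking $Y_2=U\Pi^\perp V^\top$ shows that whenever $\rank W^*\le\ell$,
\begin{equation}\label{eq:tail}
\|W-W^*\|_F+\|W-W^*\|_*/\sqrt k\lesssim|\cA(W-W^*)|+M/\sqrt k .
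\end{equation}
If $W'$ is the product of the factors in $\Theta+\Delta$, then taking $Y_1=\Delta_U\Pi V^\top+U\Pi\Delta_V^\top$ shows that
\begin{equation}\label{eq:diff}
\|W'-W\|_F\lesssim|\cA(W'-W)|+\big(\sqrt M\|\Delta\|_F+\|\Delta\|_F^2\big)/\sqrt k .
\end{equation}

Next, let $Q$ be any orthogonal projection on $\bR^n$, and let $Y=QVV^\top Q$. Since $V^\top V=U^\top U-\Gamma$, we have $\|Y\|_F^2\le\|VV^\top Q\|_F^2\le\|WQ\|_F^2+\epsilon\tr Y$. Since $\sigma_i(QV)\le\sigma_i(\Theta)$, we have $\tr Y\le\sqrt k\|Y\|_F+M$. Together these give
\begin{equation}\label{eq:QV}
\|QV\|_F^2=\tr Y\le2\sqrt k\|WQ\|_F+k\epsilon+2M .
\end{equation}
The same argument applies to $U$. Taking $Q=I$, and $W^*=0$ in \eqref{eq:tail}, we get
\begin{equation}\label{eq:size}
\|\Theta_t\|_F^2\lesssim\sqrt k+M_t .
\end{equation}

\paragraph{Getting past saddles: average speed.}
The classical argument of \L ojasiewicz bounds the length of a gradient trajectory using a lower bound on the gradient. Our flow passes close to saddle points, where the gradient is tiny. We use instead
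\[
g_t=\sup_{\tau>0}\frac{\|\Theta_{t+\tau}-\Theta_t\|_F}{\tau}\ \ge\ \|\dot\Theta_t\|_F .
\]
The rising sun argument shows that this quantity serves equally well.

\begin{lemma}\label{lem:sun}
If $g_t\ge\gamma>0$ on $[t_0,t_1)$, where $t_1\le\infty$, then $t_1-t_0\le f_{t_0}/\gamma^2$, and the path has length at most $f_{t_0}/\gamma$ on this interval.
\end{lemma}
\begin{proof}
Fix $0<\gamma'<\gamma$. By Cauchy--Schwarz and \eqref{eq:flow}, each $t\in[t_0,t_1)$ has a $\tau>0$ with $f_t-f_{t+\tau}\ge\gamma'^2\tau$. Hence the largest element of the compact set $\{t\ge t_0:f_{t_0}-f_t\ge\gamma'^2(t-t_0)\}$ is not in $[t_0,t_1)$. That element is at most $t_0+f_{t_0}/\gamma'^2$. Letting $\gamma'\to\gamma$ proves the first claim. The length is at most $\sqrt{(t_1-t_0)f_{t_0}}$.
\end{proof}

\paragraph{The main step: the flow cannot stall.}
\begin{lemma}\label{lem:speed}
If $r_t\ne0$ and $M_t\le e^{2L}$, then for every integer $1\le\rho\le k$,
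\[
g_t^2\gtrsim\frac{\|R_t\|_{(\rho)}^3}{\sqrt\rho}\cdot\bigg(L^4+L^{7/2}\sqrt{\frac{M_t}{\sqrt k|r_t|}}\bigg)^{-1}.
\]
\end{lemma}
\begin{proof}
Quantities without a time index refer to time $t$. Let $\nu=\max_{i\le k}i\,\sigma_i(R)^3$, attained at $i=j$, and put
\[
\sigma=\sigma_j(R),\qquad \tau=\frac{10L}{\sigma},\qquad h^2=\frac{j\sigma}{4\kappa^2\tau}=\frac{j\sigma^2}{40\kappa^2L},\qquad D=g\tau .
\]
Summing $\sigma_i(R)^2\le(\nu/i)^{2/3}$ gives $\nu\gtrsim\|R\|_{(\rho)}^3/\sqrt\rho$. With $\rho=k$, this and \eqref{eq:R1} give $k\sigma\ge k^{2/3}\nu^{1/3}\gtrsim\sqrt k|r|$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
g^2\gtrsim\nu\big/\big(L^4+L^{7/2}\sqrt{M/(k\sigma)}\big).
\end{equation}
If $D^2\ge j\sigma$, then $g^2\ge\nu/(100L^2)$ and we are done. So assume $D^2\le j\sigma$, and note that $j\sigma\le\sqrt k\|R\|_{(k)}\lesssim\sqrt k$. For $s\in[t,t+\tau]$ we have $\|\Theta_s-\Theta_t\|_F\le D$. By \eqref{eq:size}, $\|\Theta_s\|_F^2\le e^{3L}$ on this window if $L_0$ is large. By \eqref{eq:prop},
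\begin{equation}\label{eq:window}
\|G_{t+\tau}G_t^{-1}\|\le e^{4L}.
\end{equation}

\emph{The residual moves by $h$.} Suppose that $|r_s-r|\le h$ throughout the window. Write $-\ov R_s=S+E_s$ with $S=-\ov R$. The top $j$ eigenvalues of $S$ are $\sigma_1(R),\dots,\sigma_j(R)$. Let $Z_t$ consist of corresponding orthonormal eigenvectors, let $Z_s=G_sG_t^{-1}Z_t$, and let $P_s$ project on its span. Since $j\le k$, \eqref{eq:R1} gives $\|E_sP_s\|_F^2\le2\kappa^2h^2$. By \eqref{eq:vol},
\[
\tfrac{d}{ds}\tr(SP_s)=2\|P_s^\perp SP_s\|_F^2+2\ip{P_s^\perp SP_s}{E_sP_s}\ge-\tfrac12\|E_sP_s\|_F^2\ge-\kappa^2h^2 .
\]
Thus $\tr(SP_s)\ge j\sigma-\kappa^2h^2\tau=3j\sigma/4$. Also $|\tr(E_sP_s)|\le\sqrt{2j}\,\kappa h\le j\sigma/4$. By \eqref{eq:vol} again, $\log\vol Z_{t+\tau}\ge j\sigma\tau/2=5jL$. But \eqref{eq:window} bounds this by $4jL$, a contradiction. Hence $|r_s-r|=h$ for some $s$ in the window.

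\emph{The factors move too.} Since $|r_s|\le|r|$,
\begin{equation}\label{eq:mono}
h^2\le-2\ip{r}{r_s-r}=-2\ip{R}{W_s-W}.
\end{equation}
For a threshold $\theta\ge L\sigma$, use the singular value decomposition to write $R=R'+R''$, where $R''$ carries the singular values above $\theta$. With $\Delta=\Theta_s-\Theta$ we have $W_s-W=\Delta_UV^\top+U\Delta_V^\top+\Delta_U\Delta_V^\top$. Moreover $\|R'V\|_F\le\|RV\|_F$ and $\|R'^\top U\|_F\le\|R^\top U\|_F$. So, using \eqref{eq:flow} and $g=D/\tau\le\theta D$,
\[
|\ip{R'}{W_s-W}|\le gD+\theta D^2\le2\theta D^2 .
\]
If $\sigma_i(R)>\theta$, then $i<j$, so $\sigma_i(R)^3\le\nu/i$ and $i\le\nu/\theta^3$. Therefore
\[
\|R''\|_F^2\le\sum_{i\le\nu/\theta^3}(\nu/i)^{2/3}\le\frac{3\nu}{\theta}\lesssim\frac{L\sigma}{\theta}h^2 .
\]
Bounding $\ip{R''}{W_s-W}$ by Cauchy--Schwarz and \eqref{eq:diff}, we obtain from \eqref{eq:mono}
\[
h^2\lesssim\theta D^2+h\sqrt{L\sigma/\theta}\,\Big(h+\sqrt{M/k}\,D+D^2/\sqrt k\Big).
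\]
Take $\theta=K_0L\sigma+\sqrt{L\sigma M/k}$ with $K_0$ a large constant, and consider the three terms arising from the bracket. The first is at most $h^2/\sqrt{K_0}$, and can be absorbed on the left. The second is at most $h\sqrt\theta D$, because $L\sigma M/k\le\theta^2$. The third is at most $\theta D^2$, because $h\le\sqrt k\sigma$. It follows that $h^2\lesssim\theta D^2=\theta g^2\tau^2$. This says $g^2\gtrsim\nu\sigma/(L^3\theta)$, which is \eqref{eq:goal}.
\end{proof}

\paragraph{Putting it together: two phases.}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We take $c\le1/(8\kappa^2)$, and impose one more upper bound on $c$ below. Then $\rho=\rank W^*$ satisfies $\rho\le\ell$ and $L^4\sqrt\rho\le\sqrt k$. Put
\[
\zeta=|\cA(W^*)-y|+2\epsilon^c,\qquad z=\sqrt k\min(\zeta,1).
\]

\emph{Phase 1: fitting the low rank part.} We claim that there is a finite time $t_1$ with
\begin{equation}\label{eq:phase1}
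\sqrt k|r_{t_1}|\le2\kappa z,\qquad M_{t_1}\le z .
\end{equation}
Since $M_0\le\epsilon\le z$, we can take $t_1=0$ if $\zeta\ge1$ or $|r_0|\le2\kappa\zeta$. Assume that neither holds. Then $W^*\neq0$, so $\ell\ge1$ and $\ell\gtrsim k$. Let $[0,t_1)$ be the maximal interval on which $|r_t|>2\kappa\zeta$ and $M_t<\sqrt k\zeta$.

On this interval $E=W-W^*$ satisfies $\|E\|_F\lesssim|r|$ by \eqref{eq:tail}, and $\ip RE\ge|r|^2-\zeta|r|\ge|r|^2/2$. Let $Q$ project on the kernel of $W^*$. Then $EQ^\perp$ has rank at most $\rho$, and $EQ=WQ$. Since $k\epsilon\le\sqrt{k\epsilon}\le\sqrt k\zeta$, \eqref{eq:QV} gives $\|QV\|_F^2\lesssim\sqrt k|r|$. Hence
\[
\tfrac12|r|^2\le\ip R{EQ^\perp}+\ip{R^\top U}{QV}\lesssim\|R\|_{(\rho)}|r|+g\,(\sqrt k|r|)^{1/2}.
\]
So either $g^2\gtrsim|r|^3/\sqrt k$ or $\|R\|_{(\rho)}\gtrsim|r|$. In the second case Lemma~\ref{lem:speed} gives $g^2\gtrsim|r|^3/(L^4\sqrt\rho)$. In both cases, then, $g^2\gtrsim|r|^3/\sqrt k$.

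Divide $[0,t_1)$ into the intervals on which $\kappa2^{-i}<|r|\le2\kappa2^{-i}$. At most $\log_2(2/\zeta)$ of them are non-empty. By Lemma~\ref{lem:sun} the $i$th has duration $\lesssim2^i\sqrt k$. So $t_1$ is finite and $\int_0^{t_1}|r|\,dt\lesssim\sqrt k\log(2/\zeta)$.

Apply \eqref{eq:vol} to $\ell$-dimensional subspaces, for which $|\tr(\ov RP)|\le\sqrt{2\ell}\,\kappa|r|$. This gives $\sigma_\ell(G_t)^\ell\le\exp(\sqrt{2\ell}\,\kappa\int_0^t|r|)$. Approximating $\Theta_t=G_t\Theta_0$ by truncating $G_t$ to rank $\ell$, we get
\[
M_t\le\sigma_\ell(G_t)^2\epsilon\le(2/\zeta)^{C_1}\epsilon\qquad(t\le t_1),
\]
where $C_1$ depends only on $\kappa$. We require $c\le1/(C_1+1)$. Then $\epsilon\le(\zeta/2)^{C_1+1}$, so $M_t\le\zeta/2$. The interval must therefore end with $|r_{t_1}|=2\kappa\zeta$, which proves \eqref{eq:phase1}.

\emph{Phase 2: fitting everything else.} Let $\bar M=KL^7z$ for a constant $K\ge4$ to be chosen in terms of $\kappa$. Once $K$ is fixed, a large $L_0$ ensures $\bar M\le e^{2L}$. Let $[t_1,t_2)$ be the maximal interval on which $M_t<\bar M$. The flow is stationary when $r=0$. Divide the remaining times into the intervals on which $\kappa z_i<\sqrt k|r|\le2\kappa z_i$, where $z_i=2^{-i}z$ and $i\ge0$.

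Apply Lemma~\ref{lem:speed} with $\rho=k$, together with \eqref{eq:R1} and Lemma~\ref{lem:sun}. The $i$th interval is finite, and the square of the length of the path on it is
\[
\lesssim z_i\Big(L^4+L^{7/2}\sqrt{\bar M/z_i}\Big)\lesssim2^{-i/2}\sqrt K\,L^7z .
\]
Summing the lengths, the whole path on $[t_1,t_2)$ has length at most $C_2K^{-1/4}\sqrt{\bar M}$, with $C_2$ independent of $K$. For $K$ large, $\sqrt{M_t}\le\sqrt z+C_2K^{-1/4}\sqrt{\bar M}\le\frac12\sqrt{\bar M}$ on this interval, so $t_2=\infty$. The path has finite length, so it converges. Each dyadic interval is finite, so $r_t\to0$. The theorem now follows from \eqref{eq:tail} and $M_\infty\le KL^7\sqrt k\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $Z$ be a minimum nuclear norm solution. With $c$ as in Theorem~\ref{thm:oracle}, let $W^*$ be its best approximation of rank $\rho=\lfloor ck/L^8\rfloor$. Then $\|Z-W^*\|_F\le\OPT/\sqrt{\rho+1}$, so \eqref{eq:dual} gives $|\cA(W^*)-y|\lesssim L^4\,\OPT/\sqrt k$. By Theorem~\ref{thm:oracle},
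\[
\|W_\infty\|_*\le\OPT+\|W_\infty-W^*\|_*\lesssim L^{11}\OPT+L^7\sqrt k\,\epsilon^c|y| .
\]
Finally $|y|\le\kappa\,\OPT$, and $\sqrt k\epsilon^c\le1$ when $\epsilon\le k^{-1/(2c)}$.
\end{proof}

\paragraph{What cannot be improved: a logarithm is necessary.}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In this proof $L=\log(1/\alpha)\to\infty$ and all constants are absolute. Take $y=(b,1,1)$ with $b=KL^{-1/4}$, for a constant $K$ chosen below. Let $B=\begin{bsmallmatrix}b&1\\1&0\end{bsmallmatrix}$, so that $\OPT\le\|B\|_*\le3$. The eigenvalues of $B$ are $s\in[1,2]$ and $b-s$, and its top unit eigenvector $u$ has $u_1u_2\to1/2$.

By symmetry and uniqueness, $W$ is symmetric and $UU^\top=VV^\top=:P$. Then $R=\begin{bsmallmatrix}r_1&r_2\\r_2&0\end{bsmallmatrix}$ with $r_1=W_{11}-b$ and $r_2=W_{12}-1$. The matrices $Y_\pm=(P\pm W)/2\succ0$ start at $\alpha I/2$ and satisfy $\dot Y_\pm=\mp(RY_\pm+Y_\pm R)$. Let $\mu=\max(\|Y_-\|,\lambda_{\min}(Y_+))$. On any time interval $\mu$ grows by at most a factor $\exp(2\int\|R\|)$.

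Define $t_0$ by $\alpha e^{2st_0}/2=c_0$, a small constant. We have $\|R+B\|\lesssim\|W\|$. As long as $\int_0^t\|R+B\|\le1$, we also have $\|Y_\pm\|\lesssim\alpha e^{2st}$. By continuity, $\int_0^{t_0}\|R+B\|\lesssim c_0$. Comparing with the flow for $R=-B$ by variation of constants, at time $t_0$ we get
\[
Y_+=c_0\big(uu^\top+O(c_0)+o(1)\big),\qquad\|Y_-\|\lesssim e^{-2bt_0},\qquad\det Y_+\lesssim\alpha^2e^{2bt_0}.
\]
As $L/5\le t_0\le L$, this gives $\mu_{t_0}\le e^{-bL/3}$. For small $c_0$ it also gives $|r_{t_0}|^2\le2-c_0/2$. The loss decreases, so $c_0/8\le W_{12}\le2$ and $|W_{11}|\le2$ at all later times.

Consider the maximal interval starting at $t_0$ on which $\mu<b^3$. Let $xx^\top$ be the top spectral component of $Y_+$. On this interval $W$ and $P$ are both $xx^\top+O(b^3)$, so $x_1x_2\asymp1$ and $x_1^2\lesssim1$. From $\dot P=-RW-WR$ we get
\[
\tfrac{d}{dt}(P_{22}-P_{11})=2(W_{11}-b)W_{11}.
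\]
If $P_{22}-P_{11}=K_1/b$ for a large constant $K_1$, then $x_1^2\asymp b/K_1$. In that case $0<W_{11}<b$, and the derivative is negative. So this level is never crossed, and $x_2^2\lesssim1/b$ and $x_1^2\gtrsim b$.

Since $Rx=\begin{bsmallmatrix}x_1&x_2\\0&x_1\end{bsmallmatrix}\begin{bsmallmatrix}r_1\\r_2\end{bsmallmatrix}$, we conclude that $-\dot f=2\tr(RPR)\ge2|Rx|^2\gtrsim b^3f$. Therefore $\int\|R\|\lesssim b^{-3}$ on the interval. As $bL=K^4b^{-3}$, a large $K$ gives $\mu\le\exp(-b^{-3})<b^3/2$ there, so the interval is infinite. In the limit $x_1^2=b+O(b^3)$ and $x_1x_2=1+O(b^3)$. Hence $\|W_\infty\|_*\ge(W_\infty)_{22}=(1+o(1))/b$.
\end{proof}

\section{Gaussian Measurements}\label{sec:gauss}
We now prove Theorem~\ref{thm:gauss}. \citet{gunasekar} solve the case $m=1$ explicitly. We show that when there is nothing to reconstruct, the flow with many non-commuting measurements stays close to their solution for the single measurement $\cA^*(y)/|y|$. Constants in this section are absolute, limits are in probability, and we write $\delta=m/n$. In part (b) this changes $\delta$ by $o(1)$, which is harmless.

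\paragraph{Reduction to $y=e_1$.}
Rotating $\bR^m$ does not change the flow, so after rescaling we may assume $y=e_1$ and $\Theta_0=\sqrt\alpha I$. Put $B=A_1$. For independent labels, $B,A_2,\dots,A_m$ are still independent Gaussian matrices.

In case (ii), take $\|W^*\|_F=1$. Before the rotation, $A_i=A_i^\perp+y_iW^*$, where the components $A_i^\perp$ orthogonal to $W^*$ are independent of $y$. After it, $A_2,\dots,A_m$ are independent isotropic Gaussians on the hyperplane orthogonal to $W^*$, and they are independent of $B$. The matrix $B$ is a Gaussian matrix plus $O_P(\sqrt\delta)W^*$. This perturbation has operator norm $O_P(\sqrt{\delta/\rho_*})$, which tends to zero and is $o_P(1/\beta)$ when $m\beta^2=o(n\rho_*)$.

By Section~\ref{sec:main}, with probability tending to one, $\|\cA^*(v)\|_{(k)}\lesssim\sqrt k|v|$ for all $v$, where $k=\lceil\delta\rceil$. This event is invariant under the rotation. Since $\|HY\|_F^2\le\sum_i\sigma_i(H)^2\sigma_i(Y)^2$, on this event
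\begin{equation}\label{eq:upper}
\|\ov{\cA^*(v)}\,Y\|_F^2\lesssim|v|^2\big(\|Y\|_F^2+\delta\|Y\|^2\big)\qquad\text{for all }v,Y .
\end{equation}

\paragraph{The spectrum of $B$.}
Let $s_1\ge\dots\ge s_n$ be the singular values of $B$, and first let $B$ be exactly Gaussian. Their empirical distribution tends to the quarter circle law on $[0,2]$. The pair $n^{2/3}(s_1-2,s_2-2)$ converges in distribution to a pair of almost surely distinct variables, and $\mathbb E\sum_i(s_i/2)^{2q}=O(1)$ for $q=\lfloor n^{2/3}\rfloor$ \citep{johnstone,soshnikov}. We also need, for $j=o(n)$,
\begin{equation}\label{eq:edge}
s_1-s_j=O_P\big((j/n)^{2/3}\big).
\end{equation}

To see this, we use the bidiagonal model \citep{silverstein}: the spectrum of $\sqrt n\,\ov B$ is distributed as that of a path with independent edge weights $\chi_n,\chi_{n-1},\chi_{n-1},\dots,\chi_1,\chi_1$. At the start of the path take $2j$ blocks of $l=\lceil(n/j)^{1/3}\rceil$ vertices, separated by single vertices. On each block place the unit vector proportional to $(\sin\frac{\pi i}{l+1})_{i\le l}$. After division by $\sqrt n$, each Rayleigh quotient has mean at least $2-O(l^{-2}+jl/n)=2-O((j/n)^{2/3})$ and variance $O(1/(nl))=O((j/n)^{4/3})$. By the inequalities of Chebyshev and Markov, $j$ of the quotients are at least $2-O_P((j/n)^{2/3})$. The blocks do not interact, so the min-max principle gives \eqref{eq:edge}.

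In all our cases, by Weyl's inequality, $s_1\to2$ and the quarter circle law holds. We may therefore assume that $3/2\le s_1\le3$ and that at least $n/4$ of the $s_i$ are at least $1$.

\paragraph{The reference flow.}
Write $B=\sum_is_iu_iv_i^\top$. Gradient flow for the single constraint $\ip BW=1$ is
\[
\Theta^\circ_t=\sqrt\alpha\,e^{\phi_t\ov B},\qquad W_t^\circ=\alpha\sum_i\sinh(2\phi_ts_i)\,u_iv_i^\top,\qquad\dot\phi_t=p_t:=1-\ip B{W^\circ_t},\quad\phi_0=0 .
\]
Here $p_t$ decreases from $1$ to $0$. Put
\[
T_t=\|\Theta_t^\circ\|_F^2=2\alpha\sum_i\cosh(2\phi_ts_i),\qquad\lambda_t=\|\Theta^\circ_t\|^2=\alpha e^{2\phi_ts_1},\qquad\eta^2=\delta\lambda_\infty .
\]
The equation $\alpha\sum_is_i\sinh(2\phi_\infty s_i)=1$ gives $\phi_\infty\asymp\beta\to\infty$. It also says that $1/\|W^\circ_\infty\|_*$ is the mean of the $s_i$ with weights $\sinh(2\phi_\infty s_i)$. A positive fraction of the $s_i$ exceed any fixed number below $2$, so this mean tends to $2$. Moreover $0\le T_t-2\|W_t^\circ\|_*\le2n\alpha$. Hence
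\begin{equation}\label{eq:ref}
\|W^\circ_\infty\|_*\to\tfrac12,\qquad T_\infty\to1,\qquad\text{while}\qquad\OPT\ge1/s_1\to\tfrac12 .
\end{equation}
We may assume $T_\infty\le2$. Since a quarter of the $s_i$ are at least $1$,
\begin{equation}\label{eq:int}
\int_0^{\phi_\infty}T\,d\phi\le\alpha\sum_i\sinh\big(2\phi_\infty\max(s_i,1)\big)\le4,\qquad\int_0^{\phi_\infty}\delta\lambda\,d\phi\le\eta^2 .
\end{equation}
The parameter $\eta$ is small when the reference solution is spread over many more than $m/n$ directions. In that case the other measurements hardly affect the flow.

\begin{lemma}\label{lem:track}
For every $\xi>0$ there is $\eta_0>0$ with the following property. Outside an event of probability $o(1)$, if $\eta\le\eta_0$ then the flow converges to a solution and $\|W_\infty-W^\circ_\infty\|_*\le\xi$.
\end{lemma}
\begin{proof}
We condition on $B$ and assume that $\eta\le\eta_0\le1$.

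\emph{A trap around $\Theta^\circ_\infty$.} The linear map $\cT(A)=\ov A\Theta_\infty^\circ$ has squared Hilbert--Schmidt norm $nT_\infty$ and squared operator norm at most $2\lambda_\infty$. Let $\cT'$ be $\cT$ followed by the projection orthogonal to $\cT(B)$, restricted in case (ii) to the hyperplane. Then $\|\cT'\|_{HS}^2\ge nT_\infty-4\lambda_\infty$. For independent standard Gaussian vectors $h_2,\dots,h_m$, Gordon's min-max inequality \citep{gordon} gives
\[
\mathbb E\min_{|v|=1}\Big\|\cT'\Big(\sum_{i\ge2}v_ih_i\Big)\Big\|_F\ge\|\cT'\|_{HS}-C\sqrt m\|\cT'\|,
\]
and the minimum is a $\|\cT'\|$-Lipschitz function of the $h_i$. Take $h_i=\sqrt nA_i$. With probability $1-o(1)$, every $v=(v_1,v')\in\bR^m$ then satisfies $\|\cT(\cA^*v)\|_F\ge(1-C\eta-o(1))|v'|$.

We also have $\|\cT(B)\|_F\ge\ip{\ov B\Theta^\circ_\infty}{\Theta^\circ_\infty}/\sqrt{T_\infty}=2/\sqrt{T_\infty}\ge1$. By \eqref{eq:upper}, $\|\cT(\cA^*v)\|_F\ge|v_1|-C|v'|$. For small $\eta_0$ the two bounds give $\|\cT(\cA^*v)\|_F\ge c_1|v|$.

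Now let $\Theta=\Theta^\circ_\infty+\Delta$, and let $\Pi$ project on the top $\lfloor\delta\rfloor$ right singular vectors of $\Delta$. Then $\|\Theta_\infty^\circ\Pi\|_F\le\eta$ and $\delta\|\Delta\Pi^\perp\|^2\le\|\Delta\|_F^2$. By \eqref{eq:upper},
\[
\|\ov{\cA^*(v)}\,\Theta\|_F\ge\|\ov{\cA^*(v)}\,\Theta\Pi^\perp\|_F\ge\big(c_1-C\eta-C\|\Delta\|_F\big)|v| .
\]
So for a constant $c_2>0$ we have $\|\dot\Theta\|_F\ge c_2|r|$ in the ball of radius $c_2$ around $\Theta^\circ_\infty$. In this ball $\frac{d}{dt}|r|\le-c_2\|\dot\Theta\|_F$. If $\|\Theta_t-\Theta^\circ_\infty\|_F+|r_t|/c_2<c_2$ at some time, the flow therefore stays in the ball and converges to a solution, after a further path of length at most $|r_t|/c_2$.

\emph{Reaching the trap.} Let $\Delta=\Theta_t-\Theta_t^\circ$ and $w=r+pe_1$. Then $w=a+b+e$, where
\[
a=\cA(\Delta_UV^{\circ\top}+U^\circ\Delta_V^\top),\qquad b=\cA(\Delta_U\Delta_V^\top),\qquad e=\big(0,\ip{A_2}{W^\circ},\dots,\ip{A_m}{W^\circ}\big).
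\]
Since $\dot\Delta=p\ov B\Delta-\ov{\cA^*(w)}\,\Theta$,
\[
\tfrac12\tfrac{d}{dt}\|\Delta\|_F^2=p\ip{\ov B\Delta}{\Delta}-\ip w{a+2b}=p\ip{\ov B\Delta}{\Delta}-2|w|^2+\ip w{a+2e}.
\]
The quadratic term $b$ no longer needs to be estimated. By \eqref{eq:upper}, $|a|^2\lesssim(T+\delta\lambda)\|\Delta\|_F^2$. Also $2ps_1=\dot\lambda/\lambda$. Hence
\[
\tfrac{d}{dt}\|\Delta\|_F^2+2|w|^2\le\big(\dot\lambda/\lambda+C(T+\delta\lambda)\big)\|\Delta\|_F^2+4|e|^2 .
\]
Fix $p_*\in(0,1/4)$ and let $t_*$ be the time at which $p=p_*$. Before this time $dt\le d\phi/p_*$. Gronwall's inequality and \eqref{eq:int} give
\[
\|\Delta_{t_*}\|_F^2+\int_0^{t_*}|w|^2dt\le C(p_*)F,\qquad F=\lambda_\infty\int_0^{t_*}\frac{|e_t|^2}{\lambda_t}\,dt .
\]
Given $B$, the variable $F$ is a sum of $m-1$ independent non-negative Gaussian quadratic forms. As $\|W^\circ\|_F^2\le\lambda T$, each has mean at most $4\lambda_\infty/(np_*)$, and its variance is at most twice its squared mean. So $F$ has mean at most $4\eta^2/p_*$ and variance $O(1/(np_*^2))$. With probability $1-o(1)$, $F\le5\eta_0^2/p_*$.

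The reference flow satisfies $\dot p=-p\|\ov B\Theta^\circ\|_F^2\ge-18p$, so it spends time at least $(\log2)/18$ between $p=2p_*$ and $p=p_*$. At some moment in that period $|w|^2\lesssim C(p_*)F$. Since $|r|$ decreases, $|r_{t_*}|\le2p_*+C'(p_*)\eta_0$. After $t_*$ we have $\|\ov B\Theta^\circ\|_F\ge2(1-p)/\sqrt T\ge1$, so the rest of the reference path has length at most $p_*$. Altogether,
\[
\|\Theta_{t_*}-\Theta^\circ_\infty\|_F+|r_{t_*}|\le3p_*+C''(p_*)\eta_0 .
\]
Choosing first $p_*$ and then $\eta_0$ makes this as small as we like. The flow is then trapped, and $\|\Theta_\infty-\Theta^\circ_\infty\|_F$ is as small as we like. So is $\|W_\infty-W_\infty^\circ\|_*$, because $T_\infty\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) By \eqref{eq:ref} and Lemma~\ref{lem:track}, it suffices to show that $\eta\to0$. For every $j$ we have $T_\infty\ge j\alpha e^{2\phi_\infty s_j}$, so
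\[
\eta^2\le(2\delta/j)\,e^{2\phi_\infty(s_1-s_j)} .
\]
If $m=o(n)$, take $j=1$. Otherwise $m\beta^{3/2}=o(n^2)$ in both (i) and (ii), and we take $j=\lceil n/\beta^{3/2}\rceil$. Then $\delta/j\to0$. If $j=1$ the exponent vanishes. If $j\ge2$ it is $O_P(1)$, by \eqref{eq:edge} and, in case (ii), Weyl's inequality.

(b) The value $\OPT$ does not depend on $\alpha$, so part (a) with $\beta=\log n$ shows that $\OPT\to1/2$.

Now let $\beta/n^{2/3}\to\infty$ and $q=\lfloor n^{2/3}\rfloor$. Treating $s_i\ge1$ and $s_i<1$ separately,
\[
\sum_ie^{-2q(s_1-s_i)}\le\sum_i(s_i/s_1)^{2q}+ne^{-q}=O_P(1).
\]
Since $(\phi_\infty-q)(s_1-s_2)\to\infty$, it follows that $\sum_{i\ge2}e^{-2\phi_\infty(s_1-s_i)}\to0$. The top singular value of $W_\infty^\circ$ thus carries almost all of its nuclear norm, and tends to $1/2$. We have $\eta^2\le2\delta$, so for small $\delta_0$ Lemma~\ref{lem:track} applies with $\xi=1/5$. It gives $\|W_\infty\|_F\ge1/4$ with probability tending to one.

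It remains to show that no such solution is nearly optimal. Let $\gamma=\delta/100$ and
\[
\mathcal S=\big\{W:\ip BW=1,\ \|W\|_*\le(1+\gamma)/2,\ \|W\|_F\ge1/4\big\}.
\]
Let $H$ be an independent copy of $B$. Every $W\in\mathcal S$ satisfies
\[
1+\sqrt\gamma\ip HW\le\tfrac12(1+\gamma)\|B+\sqrt\gamma H\| .
\]
The right side tends in mean to $(1+\gamma)^{3/2}\le1+2\gamma$. So, given $B$, the set $\{W/\|W\|_F:W\in\mathcal S\}$ has Gaussian width at most $(8\sqrt\gamma+o_P(1))\sqrt n=(0.8+o_P(1))\sqrt m$.

By the escape theorem of \citet{gordon}, a closed subset of the unit sphere of width at most $0.9\sqrt{m'}$ misses the common kernel of $m'$ independent Gaussian functionals with probability $1-Ce^{-cm'}$. We apply this to $A_2,\dots,A_m$. Since $W_\infty$ lies in their kernel, $W_\infty\notin\mathcal S$ with probability tending to one. Then $\|W_\infty\|_*>(1+\delta/100)/2$, and $\OPT\to1/2$ completes the proof.
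\end{proof}

\section{Discussion}
The counterexamples to the nuclear norm conjecture and the experiments that suggested it are compatible. For a wide two-layer linear network with well conditioned measurements, the ratio to the minimum nuclear norm can grow without bound, but only as a power of $\log(1/\alpha)$. This holds for all labels and with no early stopping. The Gaussian analysis shows one way in which the limit $\alpha\to0$ does harm. With random labels, a nearly optimal solution must be spread over many directions. A moderately small initialization produces such a solution, while an extremely small one collapses to a single direction.

Several questions remain. The right exponent in Theorem~\ref{thm:ratio} lies between $1/4$ and $11$, and our upper bound is too large to be informative at the sizes used in experiments. We do not know whether a constant factor holds for all labels when the measurements are Gaussian. We located the threshold for the initialization only when $m$ is a small multiple of $n$, and we expect it to be $\beta\asymp(n^2/m)^{2/3}$ for larger $m$. We also treat only gradient flow, and not finite step sizes.

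Finally, Theorems~\ref{thm:ratio} and~\ref{thm:oracle} rely on the identity $\|G_t^{-1}\|=\|G_t\|$, which is special to $W=UV^\top$. With $X=UU^\top$ and general symmetric measurements, the flow can shrink some directions far below the scale of the initialization, and our argument does not apply.

\end{document}
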